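# Logarithmic Regret for Multi-Resource Allocation with Adversarial Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly divides $D$ resources among $K$ tasks and sees only which tasks succeed. If the tasks' requirements are fixed and the resources are sufficient, then the number of failures in $n$ rounds can be kept poly-logarithmic. We ask whether the requirements need to be fixed, and show that they do not. An adversary may change them in every round, provided that one unknown allocation always suffices. We give a randomised algorithm with $KD^{O(1)}\log(nKD)$ expected failures and a variant with $K^{O(1)}D^3\log^2(nKD)$. A lower bound of order $KD^3\log n$ shows that neither the exponent of $K$ in the first bound nor that of $D$ in the second can be improved. Randomisation is essential once there are two resources: the optimal deterministic rate is $n^{1-1/D}$ up to logarithmic factors.

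## 1 Introduction

Hayek [1945] stressed that "economic problems arise always and only in consequence of change." Change is especially troublesome for an allocator who never sees what the tasks need and must infer it from their failures.

We work in the model of Lattimore et al. [2015]. In round $t$ the learner gives task $k$ a bundle $M_{tk}\in[0,1]^D$, using at most one unit of each resource in total. The task succeeds with probability $\min\{1,\langle M_{tk},\nu_k\rangle\}$, where $\nu_k$ is unknown. The problem is *resource-laden* if some allocation completes every task with certainty. In that case their optimistic algorithm has regret $O(KD^2\log^2(nKD))$. The reason is that the variance vanishes near the optimum, so $\nu_k$ can be estimated unusually quickly. We ask whether the fast rate survives when there is no fixed $\nu_k$ to estimate.

Consider their example of virtual servers sharing a machine. A server may be limited by memory in one minute and by bandwidth in the next, and its workload may react to how it has been treated. Yet if the machine is large enough, some static division copes with everything that occurs. We would like to know how many failures it costs not to know that division.

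Our main contribution is an answer when the vectors $\nu_{tk}$ are chosen by an adaptive adversary. With $N=nKD$, the minimax number of failures satisfies

$$cKD^3\log n\;\le\;\text{minimax failures}\;\le\; C\min\{KD^{12}\log N,\;K^4D^3\log^2N\},$$

where the lower bound needs $n\ge D^C$. For fixed $D$ and $n\ge K$ the answer is therefore $\Theta(K\log n)$. For fixed $K$ it is $D^3\log n$ up to one logarithm. The upper bounds assume no bound on $\nu_{tk}$ and extend to small-loss bounds when the resources are insufficient. We also show that deterministic algorithms, optimistic ones included, suffer polynomial regret whenever $D\ge2$.

For one resource and fixed requirements, Dagan and Crammer [2018] improved the $\log^2n$ bound of Lattimore et al. [2014] to the optimal $\log n$. Lattimore et al. [2015] suggest studying an adversarial model, but do not formulate one. Ours is a convex bandit problem, for which the algorithm of Bakhtiari et al. [2026] gives regret $\tilde O(K^{5/2}D^{3/2}\sqrt n)$. Zhan et al. [2025] obtain poly-logarithmic regret for convex bandits with vanishing noise, but for a fixed loss with quadratic growth. We know of no earlier bound below $\sqrt n$ for our problem. Near-linear dependence on the number of components is known for decomposable convex optimisation with exact subgradients [Dong et al., 2022].

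Our algorithm belongs to the family of bandit Newton methods [Lattimore and György, 2023, Fokkema et al., 2024] and uses the spherical gradient estimate of Flaxman et al. [2005]. Its resets are related to the increasing learning rates of Bubeck et al. [2017]. He and Zhang [2026] also combine bounded perturbations with resets. Our lower bound adapts the hidden tube of Rajaraman and Han [2026], with a different information argument.

The upper bound has to overcome two difficulties. First, a quadratic model of the loss is wrong far from where it was fitted. We deal with this by adding the curvature estimates underneath a square root. Second, linear dependence on $K$ calls for a separate model for each task, but the tasks cannot explore separately, because whatever one receives is taken from the others. We show that either all tasks can explore at once, or the model of one task can be sharpened without playing a round.

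## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letters $c,C$ denote positive universal constants that may change between appearances. Throughout, $K,n\ge2$ and $N=nKD$. The set of allocations is

$$\mathcal M=\Big\{M\in[0,1]^{D\times K}:\sum_kM_{dk}\le1\text{ for all }d\Big\}.$$

In round $t$ the environment chooses $\nu_t\in[0,\infty)^{D\times K}$ and the learner simultaneously chooses $M_t\in\mathcal M$. Both may randomise and may use all earlier allocations and outcomes. The tasks then fail independently, task $k$ with probability $f_{tk}(M_t)$, where

$$f_{tk}(M)=(1-\langle M_k,\nu_{tk}\rangle)_+ .$$

The learner observes which tasks failed. With $f_t=\sum_kf_{tk}$, define

$$L_n=\mathbb E\sum_{t=1}^nf_t(M_t),\qquad L_n^*=\inf_{M\in\mathcal M}\mathbb E\sum_{t=1}^nf_t(M),\qquad R_n=L_n-L_n^*.$$

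The environment is *resource-laden* if some fixed $M^*$ satisfies $f_t(M^*)=0$ almost surely for all $t$. The regret is then the expected number of failures. Extra resources never hurt, so our algorithm and its comparator may be restricted to $\mathcal X=\{M\in\mathcal M:\sum_kM_k=\mathbf 1\}$.

**Balanced Perturbations**

Suppose task $k$ wants to explore the ellipsoid with matrix $A_k$. The following lemma either finds suitable perturbations that sum to zero, or identifies a task whose ellipsoid is too wide for the others to balance.

**Lemma 1.** *Let $A_1,\dots,A_K$ be positive definite $D\times D$ matrices, $\delta\in(0,1]$ and $m=2D^2+2D+1$. One can find either*

1. *matrices $U_k\in\mathbb R^{D\times m}$ with last column zero, such that $\sum_kA_k^{-1/2}U_k=0$ and $\frac{\delta^2}{4D}I\preceq U_kU_k^\top\preceq I$; or*
2. *a task $k$ and $W\in\mathbb R^{D\times D}$ with $\|WA_k^{-1/2}\|_*=1$ and $\sum_{j\ne k}\|WA_j^{-1/2}\|_*\le\delta$.*

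*Proof.* We maintain $E_k\in\mathbb R^{D\times2D}$ with $\|E_k\|\le1$ and $\sum_kA_k^{-1/2}E_k=0$, starting from zero. Call $k$ *exceptional* if $E_kE_k^\top$ has a unit eigenvector $v_k$ with eigenvalue below one. For $x_k\in\ker E_k$, adding $v_kx_k^\top$ to $E_k$ adds $\|x_k\|^2v_kv_k^\top$ to $E_kE_k^\top$.

Each kernel has dimension at least $D$, and the sum constraint consists of $2D^2$ equations. If more than $2D$ tasks are exceptional, some nonzero choice of the $x_k$ therefore preserves the constraint. Scale it until another eigenvalue reaches one. After at most $KD$ such moves, at most $2D$ tasks are exceptional.

For each exceptional $i$, put $T_{ii}=\delta I$ and look for $D\times D$ matrices $T_{ij}$, $j\neq i$, with $\|T_{ij}\|\le1$ and $\sum_jA_j^{-1/2}T_{ij}=0$. If there are none, then separation gives a matrix $W$ with

$$\delta\operatorname{tr}(WA_i^{-1/2})>\sum_{j\ne i}\|WA_j^{-1/2}\|_*,$$

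and rescaling gives the second alternative. If they exist for all exceptional $i$, form $U_k$ by concatenating $E_k/\sqrt2$, the matrices $T_{ik}/(2\sqrt D)$, and zero columns. This gives the first alternative. $\square$

## 3 Square-Root Newton Allocation Algorithm

We describe an allocation by $J$ blocks $y=(y_1,\dots,y_J)$, with $y_j\in\mathbb R^p$ and $y$ in an affine space $\mathcal Y$. There are two versions.

- **Split.** Here $J=K$, $p=D$, $y_k=M_k$ and $\mathcal Y=\{y:\sum_ky_k=\mathbf 1\}$.
- **Pooled.** Here $J=1$, $p=(K-1)D$, $y_1=(M_1,\dots,M_{K-1})$ and $\mathcal Y=\mathbb R^p$. Task $K$ receives the remainder.

In both versions each block determines the bundles of $K/J$ tasks, and $\mathcal X$ is the part of $\mathcal Y$ on which all entries $M_{dk}$ are non-negative.

The *state* consists of an affine function $\ell$ on $\mathcal Y$ and a quadratic polynomial $q_j$ for each block. Let $A_j=\frac12\nabla^2q_j$ and $\phi_j=\min q_j$. The *centre* $\mu$ is the minimiser over $\mathcal Y$ of

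$$Q(y)=\ell(y)+\sum_j\psi\Big(\sqrt{q_j(y_j)}\Big),\qquad \psi(h)=\frac h2-3\log h .$$

A state is *valid* if all $A_j\succ0$, all $\phi_j\ge144$, and the minimiser exists. On $[12,\infty)$ the function $\psi$ is convex with slope in $[1/4,1/2]$, so $Q$ is then strictly convex. Block $j$ is *regular* if $\phi_j\ge200$ and $q_j(\mu_j)\le H^2$, where $H=e^{49}$.

We use local coordinates $z_j=A_j^{1/2}(y_j-\mu_j)$ and two operations. The centre and the local coordinates are recomputed after each.

- A **step** with parameters $(e_j,g_j,S_j)_{j\le J}$ adds $\sum_j(e_j+\langle g_j,z_j\rangle)$ to $\ell$ and $z_j^\top S_jz_j$ to $q_j$. The matrices $S_j$ are symmetric, and unspecified parameters are zero.
- A **reset** of block $j$ uses $h=\sqrt{q_j(\mu_j)}$ and the affine function $T$ tangent to $\sqrt{q_j}$ at $\mu_j$. It adds $\psi'(h)T-21$ to $\ell$ and replaces $q_j$ by $400+\|z_j\|^2/h^2$.

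Given $\varepsilon\in(0,1]$, the parameters are

$$\delta=\frac{c_1}{p},\qquad r=\frac{c_2}{p\kappa\omega},\qquad \Gamma=\frac{m\kappa}{r},\qquad \eta=\frac{c_3\varepsilon J}{K\Gamma^2},$$

with $m,\kappa,\omega$ as follows.

| Version | $m$ | $\kappa$ | $\omega$ | Resulting $\Gamma^2$ |
|---|---|---|---|---|
| Split | $2D^2+2D+1$ | $2\sqrt D/\delta$ | $1$ | $O(D^{12})$ |
| Pooled | $p+1$ | $1$ | $\min\{1,\sqrt{C_0\log(N)/m}\}$ | $O(K^3D^3\log N)$ |

The universal constants $c_1,c_2,c_3$ are chosen sufficiently small in that order, and then $C_0$ sufficiently large. In particular $c_2\le\min\{c_1/2,1/(3H)\}$, so that $2\omega r\le\delta$.

---

**Algorithm 1** Square-Root Newton Allocation Algorithm

---

Initialise $\ell=0$ and $q_j=400+\|y_j-y_j^0\|^2/p$, where $y^0$ is the equal division. In each round do the following.

1. Reset every block that is not regular.
2. If some entry $M_{dk}$ of a block $j$ is negative somewhere on $\{\|z_j\|\le\delta\}$, let $u$ be its unit direction of steepest descent in $z_j$. Take the **boundary step**
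$$(e_j,g_j,S_j)=(-2H\delta^2,\;H\delta u,\;\delta uu^\top)$$
and return to Line 1.
3. In the pooled version let $U_1=[I,0]$. In the split version apply Lemma 1. If it returns $(k,W)$, put $W_j=WA_j^{-1/2}$ and $w_j=\|W_j\|_*$, take the **transfer step**
$$S_k=\delta(W_k^\top W_k)^{1/2},\qquad S_j=-2H\delta w_jI,\quad e_j=-H^2\delta w_j\quad(j\ne k),$$
and return to Line 1.
4. Draw $Z$ uniformly from the unit sphere of $\mathbb R^m$ and let $X_j=\mu_j+rA_j^{-1/2}U_jZ$. If $X\notin\mathcal X$, play $\mu$ and end the round. Otherwise play $X$.
5. Let $F_j$ be the number of failures in block $j$, and put $G_j=(U_jU_j^\top)^{-1}$ and $\tilde Z_j=G_jU_jZ$. Take the **learning step**
$$g_j=\frac{\eta m}{r}F_j\tilde Z_j,\qquad S_j=\frac{\eta m}{Hr\kappa\omega}F_j\big(\tilde Z_j\tilde Z_j^\top-Z_m^2G_j\big).$$

---

A round without failures changes nothing. The pooled version uses only the total number of failures.

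**Computational Efficiency**

Finding the centre is a smooth convex problem, and Lemma 1 needs only linear algebra and at most $2D$ semidefinite programs. We show below that Lines 1–3 perform $O(p^2(J\log N+\eta L_n^*))$ resets and steps in expectation over the whole run. The algorithm thus solves polynomially many convex programs of polynomial size. We treat these as solved exactly.

## 4 Regret of Algorithm 1

One inequality covers both the resource-laden case and the worst case.

**Theorem 2.** *In every environment, Algorithm 1 satisfies*

$$L_n\le(1+\varepsilon)L_n^*+\frac{C\Lambda}{\varepsilon},\qquad\text{where }\Lambda=\begin{cases}KD^{12}\log N&\text{(split)},\\ K^4D^3\log^2N&\text{(pooled)}.\end{cases}$$

Taking $\varepsilon=1$ gives $R_n=O(\Lambda)$ in every resource-laden environment. Taking $\varepsilon=\min\{1,\sqrt{\Lambda/(nK)}\}$ gives $R_n=O(\sqrt{nK\Lambda})$ in all environments, which is $O(KD^6\sqrt{n\log N})$ for the split version.

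The proof compares a function $V$ with a potential $\Psi$:

$$V(y)=\ell(y)+\sum_j\sqrt{q_j(y_j)},\qquad \Psi=Q(\mu)+\sum_j\Big(\frac{\log\det A_j}{p}-\frac{10^4}{\phi_j}\Big).$$

We show that $V(y)-\Psi$ falls in expectation whenever the learner does appreciably worse than $y$, and then that it cannot fall far.

### The Effect of an Operation

In a regular block we can write $q_j=\|z_j+b_j\|^2+\phi_j$ with $\|b_j\|\le H$. Hence

$$\frac{\|z_j\|}{2H}\le\sqrt{q_j}\le\|z_j\|+H. \tag{1}$$

Let $\Delta$ denote the change caused by an operation.

**Lemma 3.** *Suppose the state is valid, all blocks are regular, and all $\|g_j\|,\|S_j\|$ are below a small universal constant. Then the state after the step is valid, and*

$$\Delta V(y)\le\sum_j\Big(e_j+\langle g_j,z_j\rangle+\frac{z_j^\top S_jz_j}{2\sqrt{q_j}}\Big), \tag{2}$$

$$\Delta\Psi\ge\sum_j\Big(e_j+\frac{\operatorname{tr}S_j}{p}+\frac{10^4}{\phi_j^2}b_j^\top S_jb_j-C\mathcal E_j\Big), \tag{3}$$

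*where $\mathcal E_j=\|g_j\|^2+\|S_j\|_F^2/p+\|S_jb_j\|^2$.*

*Proof.* Concavity of the square root gives (2). For (3) we treat the three parts of $\Psi$ in turn, marking new values with primes.

First, $\Delta\log\det A_j=\log\det(I+S_j)\ge\operatorname{tr}S_j-\|S_j\|_F^2$.

Second, completing the square gives

$$\phi_j'-\phi_j=b_j^\top(I+S_j)^{-1}S_jb_j\ge b_j^\top S_jb_j-2\|S_jb_j\|^2$$

and $|\phi_j'-\phi_j|\le2H\|S_jb_j\|$. Thus $\phi_j'\ge144$, and Taylor's theorem bounds the change in $-10^4/\phi_j$ as claimed.

Third, let $\Theta_j(z_j)$ be $\psi(\sqrt{q_j'})$ minus its tangent at $z_j=0$. The polynomials $q_j$ and $q_j'$ agree to first order there, and $\mu$ minimises $Q$. So on $\mathcal Y$,

$$Q'(y)=Q(\mu)+\sum_j\big(e_j+\langle g_j,z_j\rangle+\Theta_j(z_j)\big).$$

The function $\Theta_j$ is convex, and for $\|z_j\|\le1$ its Hessian is at least $\frac14\phi_j'(q_j')^{-3/2}(I+S_j)\succeq cI$. Therefore $\Theta_j(z)\ge c\min\{\|z\|^2,\|z\|\}$. For small $g_j$ it follows that $\langle g_j,z\rangle+\Theta_j(z)$ is coercive and at least $-C\|g_j\|^2$. Hence the new centre exists and (3) holds. $\square$

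**Lemma 4.** *Each operation in Lines 1–3 preserves validity, has $\Delta V\le0$ on $\mathcal X$, and has $\Delta\Psi\ge\delta/(2p)$.*

*Proof.* **Reset.** Since $\|z_j\|\le\sqrt{q_j}+h$, we have $\sqrt{q_j'}\le21+\sqrt{q_j}/h$. Convexity gives $\psi'(h)T\le\sqrt{q_j}/2$. As $h\ge12$, these imply $\Delta V\le0$.

The gradient of $Q$ at $\mu$ is unchanged, so the centre stays put and the block becomes regular. Moreover,

$$\Delta Q(\mu)=\psi(20)+h\psi'(h)-21-\psi(h)\ge3\log h-23 .$$

The determinant term falls by $2\log h$, so

$$\Delta\Psi\ge\log h-23+10^4\Big(\frac1{\phi_j}-\frac1{400}\Big).$$

This is at least one if $\phi_j<200$ or $h>H$.

**Boundary step.** On $\mathcal X$ we have $x=\langle u,z_j\rangle\le\delta$. By (1) and (2),

$$\Delta V\le H\delta(x+|x|-2\delta)\le0.$$

By (3), $\Delta\Psi\ge\delta/p-C\delta^2\ge\delta/(2p)$.

**Transfer step.** On $\mathcal Y$ we have $\sum_jW_jz_j=0$. Block $k$ therefore contributes at most

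$$H\delta\|W_kz_k\|\le H\delta\sum_{j\ne k}w_j\|z_j\|$$

to (2). By (1), $\|z_j\|^2/\sqrt{q_j}\ge\|z_j\|-H$, so each block $j\neq k$ contributes at most $-H\delta w_j\|z_j\|$. Thus $\Delta V\le0$. Finally, $S_k\succeq0$, $\operatorname{tr}S_k=\delta$ and $\sum_{j\ne k}w_j\le\delta$, so (3) again gives $\Delta\Psi\ge\delta/p-C\delta^2$. $\square$

### From Failures to Progress

Let $\mathbb E_t$ denote expectation given $\nu_t$ and everything before Line 4 of round $t$.

**Lemma 5.** *Lines 4–5 preserve validity, and for every $y\in\mathcal X$,*

$$\mathbb E_t[\Delta V(y)-\Delta\Psi]\le\eta f_t(y)-\eta\Big(1-\frac\varepsilon4\Big)\mathbb E_tf_t(M_t)+\frac{\eta}{N^2}\sum_j\sqrt{q_j(y_j)} .$$

*Proof.* We have $\|g_j\|\le\eta\Gamma F_j$ and $\|S_j\|\le\eta\Gamma F_j/\omega$. Since $F_j\le K/J$ and $\Gamma\omega\ge1$, both are at most $c_3$, and Lemma 3 applies.

Assume for now that $\omega=1$. Then $X\in\mathcal X$ always, and the error terms in (3) satisfy

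$$C\sum_j\mathcal E_j\le C'\eta^2\Gamma^2\sum_jF_j^2\le\frac{\varepsilon\eta}{4}\sum_jF_j . \tag{4}$$

The other terms in (2) and (3) are linear in the failure indicators, so we may treat one task at a time. Drop the indices, and let $\bar g,\bar S$ be the expected contributions of this task to the step. It suffices to show that

$$\langle\bar g,z\rangle+\frac{z^\top\bar Sz}{2\sqrt q}-\frac{\operatorname{tr}\bar S}{p}-\frac{10^4}{\phi^2}b^\top\bar Sb\le\eta\big(f(y)-\mathbb E_tf(X)\big). \tag{5}$$

Write $f(y)=(\alpha+\langle v,z\rangle)_+$. If $v=0$, both sides vanish. Otherwise put

$$s=r\|U^\top v\|,\qquad u=\frac{rU^\top v}{s},\qquad a=\frac\alpha s,\qquad w=\frac{\langle v,z\rangle}{s}.$$

Then $f(X)=s(a+\langle u,Z\rangle)_+$, $u_m=0$ and $s\le r\|v\|\le\kappa s$. Let $\bar Z$ be uniform on the unit ball of $\mathbb R^m$, let $\xi=\langle u,\bar Z\rangle$, and define

$$\Phi=\mathbb P(a+\xi>0),\qquad\Phi_-=\min\{\Phi,1-\Phi\},\qquad\chi=\mathbb E[\xi\mathbb 1\{a+\xi>0\}].$$

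By symmetry $\chi=\mathbb E[\xi\mathbb 1\{\xi>|a|\}]$, so $|a|\Phi_-\le\chi\le\Phi_-$.

The divergence theorem gives $m\mathbb E[h(Z)Z]=\mathbb E\nabla h(\bar Z)$ for Lipschitz $h$. Apply this to $f(X)$ and to its products with the coordinates of $Z$ to get

$$m\mathbb E_t[f(X)Z]=s\Phi u,\qquad m\mathbb E_t[f(X)ZZ^\top]=s(a\Phi+\chi)I+s\chi uu^\top .$$

Taking the trace shows that $\mathbb E_tf(X)\le s(a\Phi+2\chi)$. Since $u_m=0$ and $GUu=rv/s$, we also obtain

$$\bar g=\eta\Phi v,\qquad\bar S=\frac{\eta\chi r}{H\kappa\omega s}vv^\top\succeq0 .$$

By (1) and the choice of $r$,

$$\frac{z^\top\bar Sz}{2\sqrt q}\le\eta s\frac\chi\omega|w|,\qquad\frac{\operatorname{tr}\bar S}{p}\ge\frac{\eta s\chi}{Hc_2}\ge3\eta s\chi .$$

So the left side of (5) is at most $\eta s(\Phi w+\chi|w|/\omega-3\chi)$. For the right side, checking both signs of $a+w$ gives

$$(a+w)_+\ge\Phi(a+w)+\Phi_-|a+w|\ge a\Phi+\Phi w+\Phi_-|w|-\chi .$$

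Hence the right side is at least $\eta s(\Phi w+\Phi_-|w|-3\chi)$. Since $\chi/\omega\le\Phi_-$, this proves (5).

When $\omega<1$, the same argument holds up to errors from rare values of $Z$. These produce the last term in the lemma and are bounded in Appendix A. $\square$

Fix a comparator $M^*\in\mathcal X$. Let $M'$ give each resource entirely to an independent, uniformly random task. In the rest of this section a bar denotes the average over $y=(1-1/N)M^*+M'/N$. Define

$$\Xi=\overline V-\Psi+9J\log N .$$

**Lemma 6.** *In every valid state, $\Xi\ge\frac14\sum_j\overline{\sqrt{q_j}}$.*

*Proof.* We have $V(y)-Q(\mu)\ge V(y)-Q(y)\ge\frac12\sum_j\sqrt{q_j(y_j)}$, so it remains to bound the determinants.

A top unit eigenvector $u$ of $A_j$ has a coordinate $(d,k)$ of magnitude at least $p^{-1/2}$. Condition on the assignment of all resources except $d$. With probability $1/K$ resource $d$ goes to task $k$. With probability at least $1/K$ it goes to a task whose bundle is not among the coordinates of $y_j$. The two resulting values of $\langle u,y_j\rangle$ differ by at least $1/(N\sqrt p)$. Therefore

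$$\overline{\sqrt{q_j}}\ge\frac{\|A_j\|^{1/2}}{KN\sqrt p}\ge\frac{\|A_j\|^{1/2}}{N^3}.$$

Using $2\log x\le x/4+3$ gives $\frac1p\log\det A_j\le\frac14\overline{\sqrt{q_j}}+9\log N$. $\square$

*Proof of Theorem 2.* Initially $\Xi=O(J\log N)$. Each operation in Lines 1–3 lowers $\Xi$ by at least $\delta/(2p)$, and $\Xi\geq0$, so the loops terminate.

Let $x_t$ be the expectation of $\Xi$ on reaching Line 4 in round $t$, and let $x_{n+1}$ be its final expectation. Convexity gives $\overline{f_t}\le f_t(M^*)+K/N$. With $\vartheta=1+4\eta/N^2$, Lemmas 4–6 yield

$$x_{t+1}\le\vartheta x_t+\eta\,\mathbb E\Big[f_t(M^*)+\frac KN-\Big(1-\frac\varepsilon4\Big)f_t(M_t)\Big].$$

Multiply by $\vartheta^{-t}$, sum over $t$, and use $x_{n+1}\ge0$ to obtain

$$\Big(1-\frac\varepsilon4\Big)\vartheta^{-n}L_n\le\mathbb E\sum_tf_t(M^*)+1+\frac{CJ\log N}{\eta}.$$

The theorem follows because $\vartheta^n\le1+\varepsilon/4$ and $J/\eta=K\Gamma^2/(c_3\varepsilon)$. Keeping the decrements $\delta/(2p)$ in the recursion gives the operation count stated in Section 3. $\square$

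## 5 Lower Bound in the Resource-Laden Case

The lower bound needs only independent fluctuations of moderate size.

**Theorem 7.** *Let $n\ge D^C$. For every algorithm there is a resource-laden environment in which $R_n\ge cKD^3\log n$. The matrices $\nu_t$ may be taken i.i.d., with every entry within a factor of two of $K/D$.*

For $K=2$ and $n$ polynomial in a large $D$, this exceeds the upper bound of Lattimore et al. [2015]. Changing requirements are therefore strictly more expensive than fixed ones.

Let $\lambda_k=\frac KD\langle\mathbf 1,M_k\rangle$, so that $\sum_k\lambda_k\le K$. Arrange the tasks in $\lfloor K/2\rfloor$ pairs and give the two members of each pair signs $s=\pm1$. Any leftover task has $\nu_{tk}=\frac KD\mathbf 1$.

**Bounded $D$.** Draw $\theta$ uniformly from $[-1/2,1/2]$, independently for each pair. Put $\tau_k=1+s\theta$ and $\nu_{tk}=\frac{K}{D\tau_k}\mathbf 1$, with $\tau_k=1$ for a leftover task. This environment is resource-laden. Since $\sum_k(\tau_k-\lambda_k)\ge0$, we have $f_t(M)\ge\frac13\sum_k|\tau_k-\lambda_k|$.

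Failure probabilities are $2$-Lipschitz in $\tau_k$. Shifting one $\theta$ by $1/(8t)$ therefore changes the law of the first $t$ rounds by at most $1/2$ in total variation. For a task in that pair, the expectations of $|\tau_k-\lambda_{tk}|$ under the two parameters then sum to at least $1/(16t)$. Averaging over $\theta$ and summing over tasks and rounds gives $cK\log n$. This proves the theorem for $D$ below any universal constant.

**Large $D$.** In this section and Appendix B, let $m=\lfloor(D-1)/2\rfloor$ and $\gamma=n^{-1/8}$. Choose $P_1,P_2\in\mathbb R^{m\times D}$ whose $2m$ rows are orthonormal and orthogonal to $\mathbf 1$. Each pair has parameters $W\in\mathbb R^{m\times m}$ and $\theta\in\mathbb R^m$, with $\|W\|\le1$ and $\|\theta\|=1/2$.

When a member with sign $s$ receives the bundle $x$, define

$$\lambda=\tfrac KD\langle\mathbf 1,x\rangle,\quad a=sKP_1x,\quad b=sKP_2x,\quad e=\big(b-Wa,\;\gamma^4(a-\lambda\theta)\big).$$

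We call $(\lambda,a,b)$ a *query*. All these quantities are linear in $x$, so we may define $\nu_{tk}$ by

$$\langle x,\nu_{tk}\rangle=\lambda-\frac{\langle\xi_{tk},e\rangle}{8D},$$

where the $\xi_{tk}$ are independent and uniform on the unit ball of $\mathbb R^{2m}$.

For $x\ge0$ we have $\|a\|,\|b\|\le D\lambda$ and $\|e\|\le4D\lambda$. Thus $\langle x,\nu_{tk}\rangle\in[\lambda/2,3\lambda/2]$, which gives the claimed range of the entries. The bundles

$$x^*=\big(\mathbf 1+sP_1^\top\theta+sP_2^\top W\theta\big)/K$$

are non-negative, sum to $2\cdot\mathbf 1/K$ in each pair, and have $\lambda=1$ and $e=0$. So the environment is resource-laden.

Put $h=1-\lambda$ and $\rho=\|e\|$. Let $\zeta$ be one coordinate of $\xi_{tk}/(8D)$, and let $\sigma=\mathbb E\zeta_+=\Theta(D^{-3/2})$. The failure probability is

$$G(h,\rho)=\mathbb E(h+\rho\zeta)_+=\frac h2+\frac12\mathbb E|h+\rho\zeta|\ge\frac h2+\max\Big\{\frac{|h|}2,\;\sigma\rho\Big\}. \tag{6}$$

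Call a query *informative* if $1/2<\lambda<2$. Such a query has $G\le3/4$, and any other query fails with probability exactly $h_+$. Charge $\sigma\rho$ for an informative query and $1/4$ for any other, and let $\mathcal C$ be the total charge for the $2n$ queries of a pair. In every round the values of $h$ have non-negative sum over the tasks. By (6), the regret is at least the sum of $\mathbb E\mathcal C$ over the pairs.

Now consider a single pair. Let $\theta$ be uniform on its sphere and, independently, let $W$ have i.i.d. $\mathcal N(0,\gamma^2)$ entries. To define the feedback for every $W$, use failure probability $\min\{3/4,G(h,\rho)\}$ for informative queries and $h_+$ otherwise. Let $\mathcal H$ be the history of a deterministic learner making $2n$ adaptive queries. The following bounds on mutual information are proved in Appendix B.

**Lemma 8.** $I(W;\mathcal H)\le C\,\mathbb E\mathcal C/m$.

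**Lemma 9.** *If $\mathbb E\mathcal C\le m^3\log n$, then $I(W;\mathcal H)\ge cm^2\log n$.*

*Proof of Theorem 7 for large $D$.* The lemmas give $\mathbb E\mathcal C\ge cm^3\log n$, and averaging extends this to randomised learners. Also $\mathcal C\le Cn(1+\|W\|)$, so

$$\mathbb E[\mathcal C\,\mathbb 1\{\|W\|>1\}]\le Cn\,\mathbb E\|W\|_F^{16}\le Cm^{16}/n\le1 .$$

The bound therefore survives conditioning on $\|W\|\le1$. Draw the parameters of all pairs independently from this conditioned prior. From the viewpoint of any one pair, the other tasks are part of the learner's internal randomness. Summing over the pairs completes the proof. $\square$

## 6 Deterministic Algorithms

An adaptive environment can predict the next allocation of a deterministic learner. This does little harm when there is one resource, but it rules out poly-logarithmic regret when there are two or more.

**Theorem 10.** *For fixed $K\geq 2$ and $D\geq 1$, the minimax regret of deterministic algorithms over resource-laden environments is $\Omega(n^{1-1/D})$ and $O(n^{1-1/D}\log^2n)$.*

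*Proof.* **Lower bound.** Theorem 7 covers $D=1$, so let $D\ge2$. Let $\Theta$ be a maximal subset of $\{\theta\in[-1/2,1/2]^D:\langle\mathbf 1,\theta\rangle=0\}$ with pairwise $\ell_1$-distances above $8D\epsilon$. Then $|\Theta|=\Omega(\epsilon^{1-D})$. Taking $\epsilon\le1/2$ to be a small multiple of $n^{-1/D}$ ensures that $|\Theta|\ge\max\{8,4\epsilon n\}$.

For $\theta\in\Theta$, let $M^*$ have columns $(\mathbf 1+\theta)/K$, $(\mathbf 1-\theta)/K$, and $\mathbf 1/K$ thereafter. All tasks but the first use $\bar\nu=\frac KD\mathbf 1$. Write $x=KM_{t1}$ and $\lambda=\langle\mathbf 1,x\rangle/D$. Say that the round *hits* $\theta$ if

$$\lambda\ge1/2\quad\text{and}\quad x\ge(\lambda-\epsilon)(\mathbf 1+\theta).$$

A hit implies $\|x/\lambda-\mathbf 1-\theta\|_1\le4D\epsilon$, so each round hits at most one element of $\Theta$.

The first task uses $\bar\nu$ if $\lambda<1/2$ or the round hits $\theta$. Otherwise some $d$ has $x_d/(1+\theta_d)<\lambda-\epsilon$. The environment then uses the convex combination of $\bar\nu$ and $Ke_d/(1+\theta_d)$ for which $\langle M_{t1},\nu_{t1}\rangle=\lambda-\epsilon$, where $e_d$ is the $d$th basis vector. In all cases $M^*$ completes every task. Every round without a hit has $f_t(M_t)\ge\epsilon$.

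Consider the reference process in which the first task succeeds with probability $\min\{1,\lambda-\epsilon\}$ whenever $\lambda\ge1/2$, all else being unchanged. It does not depend on $\theta$, so some $\theta$ is hit at most $n/|\Theta|$ times in expectation. The process for this $\theta$ can be coupled with the reference process so that they differ with probability at most $\epsilon n/|\Theta|\le1/4$. By Markov's inequality, the reference process has more than $n/2$ hits with probability at most $1/4$. Hence $R_n\ge\epsilon n/4$.

**Upper bound.** Let $\epsilon=n^{-1/D}$. A *profile* is a point of $[0,1]^{D-1}$ whose coordinates are multiples of $\epsilon/K$. For each task $k$ and profile $x$, maintain a number $l_k(x)$, initially zero.

In each phase choose profiles with $\sum_kx_k\le\mathbf 1$ that maximise the slack $s=1-\sum_kl_k(x_k)$. Give task $k$ the bundle $(x_k,\,l_k(x_k)+s/K)$. End the phase once some task has failed more than $2\epsilon\tau+2\log(nK)$ times in the $\tau$ rounds of the phase so far. For one such task, increase $l_k(x_k)$ by $s/K$. The maximal slack always stays positive.

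A bundle that dominates $y_k=(1-\epsilon)M_k^*$ fails with probability at most $\epsilon$ in every round. For such a bundle, $\exp(\text{failures}-2\epsilon\tau)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/(nK)$ no such bundle ever ends a phase. Assume this event, whose complement contributes at most one to the regret.

Round the first $D-1$ coordinates of $y_k$ up to a profile $x_k^*$. These profiles are jointly feasible, and $l_k(x_k^*)\le y_{Dk}$ throughout. Thus $s\ge\epsilon$ in every phase.

The best slack among choices that use a given pair $(k,x)$ starts at one and never increases. Whenever $l_k(x)$ is raised, this slack equals $s$ and is multiplied by $1-1/K$. Each $l_k(x)$ is therefore raised at most $1+K\log(1/\epsilon)$ times, so there are $O(\epsilon^{1-D}\log n)$ phases. A phase of length $\tau$ contains $O(\epsilon\tau+\log n)$ failures, and summing gives the result. $\square$

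## 7 Conclusions and Summary

Logarithmic regret in the resource-laden case does not depend on having a fixed parameter to estimate. It is enough that one allocation always works and that the learner can randomise. The main drawback of our algorithm is its constants, which we have not optimised and which are far too large for practice. Two questions about the rates remain open.

- We have determined the dependence on $K$ for fixed $D$, and the power of $D$ for fixed $K$, but not the joint dependence. We do not know whether $KD^3\log n$ is achievable. The exponent $12$ comes mostly from the conditioning in Lemma 1.
- Theorem 10 uses an adaptive environment. Against an oblivious one, a deterministic learner may be able to use the outcomes themselves as a source of randomness.

## A Proof of Lemma 5 when $\omega<1$

Here $J=\kappa=1$ and $G_1=I$. Put $\epsilon_0=e^{-m\omega^2/2}=N^{-C_0/2}$. For every unit vector $u$, the spherical cap bound [Ball, 1997, Lemma 2.2] states that $\mathbb P(\langle u,Z\rangle>\omega)\le\epsilon_0$. The same bound follows for $\bar Z$.

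Call a quantity *negligible* if its magnitude is at most $CN^C\epsilon_0$ with $C$ independent of $C_0$. Since $m^{-1/2}\le\omega\le1$, multiplication by $K,D,m,\Gamma,1/r$ or $1/\omega$ preserves negligibility.

**Feasibility.** All entries of the allocation are non-negative on $\{\|z\|\le\delta\}$, and $\delta\ge2\omega r$. So $\mathbb P(X\notin\mathcal X)\le KD\epsilon_0$. The expected loss from playing $\mu$ in Line 4 is negligible.

**Inequality (4).** We have $S=\eta\Gamma FB/(H\omega)$ with $B=\tilde Z\tilde Z^\top-Z_m^2I$. Except with probability $4\epsilon_0$, both $|Z_m|\le\omega$ and $|\langle\tilde Z,b\rangle|\le\omega H$. In that case

$$\|B\|_F^2/p\le1/p+\omega^4\le3\omega^2,\qquad\|Bb\|\le2\omega H,$$

and (4) holds. The exceptional event contributes $\eta$ times a negligible amount.

**Inequality (5).** If $v=0$, then $f$ is a constant in $[0,1]$, and skipping infeasible draws has a negligible effect. If $a\le-\omega$, the task triggers an update with probability at most $\epsilon_0$. Its expected loss, $\bar g/\eta$ and $\bar S/\eta$ are then all negligible, while $f(y)\ge0$.

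Suppose instead that $a>-\omega$. The quantity $\langle M_k,\nu_{tk}\rangle=1-\alpha-\langle v,z\rangle$ is non-negative on $\{\|z\|\le\delta\}$, so

$$1+\omega s>1-\alpha\ge\delta\|v\|\ge2\omega s .$$

Thus $s\le1/\omega$, and $f(X)\le1+1/\omega$ even when $X\notin\mathcal X$. Skipping infeasible draws therefore changes $\bar g/\eta$, $\bar S/\eta$ and the expected loss negligibly. The inequality $\chi/\omega\le\Phi_-$ is replaced by $\chi/\omega\le\Phi_-+\epsilon_0/\omega$, which costs at most $\eta\epsilon_0\|z\|/(\omega^2r)$.

By (1), every error above is at most $\eta\sqrt{q(y)}$ times a negligible quantity. For large $C_0$ their sum is at most $\eta N^{-2}\sqrt{q(y)}$. $\square$

## B Proofs of Lemmas 8 and 9

We first show that

$$0\le\partial_\rho G\le\sigma,\qquad\big|\sqrt{G(h,\rho)}-\sqrt{G(h,\rho')}\big|\le3\sqrt\sigma\,\big|\sqrt\rho-\sqrt{\rho'}\big| . \tag{7}$$

Put $t=|h|/\rho$, $g=\mathbb E(\zeta-t)_+$ and $P=\mathbb P(\zeta>t)$. Then $G=h_++\rho g$ and $\partial_\rho G=g+tP\le\sigma$. The density $\varphi$ of $\zeta$ is non-increasing on $[0,\infty)$, so $P^2\le2\varphi(t)g$ and $t^2\varphi(t)\le2\sigma$. Consequently $\partial_\rho G\le3\sqrt{\sigma g}\le3\sqrt{\sigma G/\rho}$, which integrates to (7).

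*Proof of Lemma 8.* Fix an orthonormal basis $o_1,\dots,o_m$ of $\mathbb R^m$. The vectors $w_i=W^\top o_i$ and $\theta$ are mutually independent, so the chain rule gives

$$I(W;\mathcal H)\le\sum_{i=1}^mI\big(w_i;\mathcal H\mid\theta,(w_j)_{j\ne i}\big).$$

The $i$th term is at most the expected sum over queries of the Bernoulli divergence $\mathrm{kl}(\pi,\pi_i)$. Here $\pi$ is the true failure probability, and $\pi_i$ is any prediction computed from the query, $\theta$ and $(w_j)_{j\ne i}$.

Queries that are not informative contribute nothing. For the others, let $\rho_i^2=\rho^2-\langle o_i,b-Wa\rangle^2$, which can be computed without $w_i$. Choose

$$\pi_i=\min\big\{3/4,\;G(h,\rho_i)+\sigma\rho_i/m^2\big\}.$$

If $\rho=0$, then $\pi_i=\pi$. Otherwise put $x_i=\langle o_i,b-Wa\rangle/\rho$ and $d_i=|\sqrt\pi-\sqrt{\pi_i}|$. By (7), $d_i^2\le C\sigma\rho(x_i^4+m^{-2})$. Either $\pi_i=3/4$ or $\pi_i\ge\sigma\rho\sqrt{1-x_i^2}/m^2$, so

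$$\mathrm{kl}(\pi,\pi_i)\le\frac{4(\pi-\pi_i)^2}{\pi_i}\le C\Big(d_i^2+\frac{d_i^4}{\pi_i}\Big)\le C\sigma\rho\,\frac{m^{-2}+m^2x_i^8}{\sqrt{1-x_i^2}} .$$

The law of $(W,\theta,\mathcal H)$ does not depend on the basis, so we may average over a uniformly random one. The last expression increases with $|x_i|$, which is at most the magnitude of one coordinate of a uniform unit vector. That coordinate has density proportional to $(1-x^2)^{(m-3)/2}$, so the average is at most $C\sigma\rho/m^2$. Summing over $i$ and over queries proves the lemma. $\square$

*Proof of Lemma 9.* Call an informative query *close* if $\|b-Wa\|\le\gamma^3$. Maintain a subspace $E$, initially zero, with orthogonal projection $\Pi$. Whenever a close query has $\operatorname{dist}(a,E)>\gamma$, enlarge $E$ to include $a$. Let $k=\lfloor m/8\rfloor$. Stop, before answering the current query, as soon as $\dim E=k$ or $\|\Pi\theta\|^2>1/8$.

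We claim that with probability at least $1/2$ the process stops with $\dim E=k$.

Before stopping, every close query satisfies

$$\rho\ge\gamma^4\big(\lambda\operatorname{dist}(\theta,E)-\gamma\big)\ge\gamma^4/8,$$

and every other informative query has $\rho>\gamma^3$. If the process never stops, then $\mathcal C\ge2n\sigma\gamma^4/8=\sigma\sqrt n/4$. By Markov's inequality and $n\ge D^C$, this has probability at most $1/10$.

Define a reference process that answers informative queries using $\rho'$ in place of $\rho$, where

$$\rho'^2=\|b-Wa\|^2+\mathbb 1\{\text{close}\}\,\gamma^8\|\Pi a-\lambda\theta\|^2$$

and $\Pi$ has already been updated for the current query. We have $|\rho-\rho'|\le\gamma^5$ for a close query, and $|\rho-\rho'|\le3D\gamma^4$ for any other informative query. Before stopping, both bounds are at most $3D\gamma\rho$. By (7), the two processes can be coupled to agree until stopping, except with probability $3D\gamma\,\mathbb E\mathcal C\le1/10$.

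Since $\|\theta\|$ is constant, the reference answers depend on $\theta$ only through $\Pi\theta$. Given $W$, the reference history and $\Pi\theta$, the component of $\theta$ in $E^\perp$ is therefore rotationally symmetric. Each new dimension adds at most $1/(4(m-k))$ to $\|\Pi\theta\|^2$ in expectation. When the reference process ends, $\mathbb E\|\Pi\theta\|^2\le1/28$, so $\|\Pi\theta\|^2>1/8$ has probability at most $2/7$. The claim follows because $1/10+1/10+2/7<1/2$.

Let $\mathcal A$ be the event that the history contains $k$ close queries, each with $a$ at distance more than $\gamma$ from the span of the preceding ones. We have shown that $\mathbb P(\mathcal A)\ge1/2$.

Suppose instead that $W$ and $\mathcal H$ were independent, with the same marginals. Fix the history and $k$ queries satisfying the distance condition. Given the preceding values of $Wa$, the next is Gaussian with covariance $v^2I$ for some $v\ge\gamma^2$. It lies within $\gamma^3$ of $b$ with probability at most $\gamma^m$. By a union bound, $\mathcal A$ would then have probability at most $(2n\gamma^m)^k\le\gamma^{mk/2}$, using $m\ge32$. The data-processing inequality now gives

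$$I(W;\mathcal H)\ge\frac12\cdot\frac{mk}{2}\log\frac1\gamma-\log2\ge cm^2\log n. \qquad\square$$
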